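\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\CH}{\mathcal C_H}
\newcommand{\Ch}{\mathcal C_h}
\newcommand{\CI}{\mathcal C_\infty}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\RT}{\mathfrak R_T}

\title{Optimal Regret for Storage Control with Strongly Convex Costs:\\
Policy Memory and Retention Time Add}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine how far cost curvature can reduce regret in the scalar
storage model of Asgari and Neely. Arrivals and costs are adversarial,
the retention coefficient $\alpha\in[1/2,1)$ is known, capacity never
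binds, and the benchmark is the simplex disturbance-action class with
memory $H\le\infty$. Write $\tau=(1-\alpha)^{-1}$. Suppose that the
state and action slopes are at most $L$ and that the costs are
$\mu$-strongly convex in the state, with $\mu\le L/(2\tau)$. Set
$\kappa=\mu^2\tau T/L^2$. For $\kappa\ge1$ we prove, with universal
constants, that the minimax regret is
\[
\Theta\!\left(\frac{L^2}{\mu}
\bigl(\tau+\min\{H,\tau\lambda\}\bigr)\lambda\right),
\qquad \lambda=1+\log\kappa.
\]
For $\kappa\le1$ and $T\ge4$, the known rate for convex costs cannot
be improved. Thus the independence of regret from policy memory, known
for convex costs, survives curvature up to $H$ of order $\tau$ and
fails beyond that point when $\kappa$ is large. The lower bound covers
all causal feasible controllers, randomized or not. The matching
controller is deterministic and may need exponential time. A variant
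based on convex quadratic programs loses a factor $O(\log\tau)$.
The sum of memory and retention time is specific to the benchmark:
for a seasonal class with $m$ parameters, the lower bound has the
product $m\tau$ in its place.
\end{abstract}

\section{Introduction}

A withdrawal from storage cannot be reversed. A controller that has
released too much can only stop and wait, and its error may last as
long as the retention time $\tau$. Learning an allocation rule
therefore combines two difficulties: the rule has many parameters,
and mistakes about them persist.

Our benchmark is the simplex disturbance-action control (SDAC) class
of Asgari and Neely~\cite{AN1}. For convex costs with fixed Lipschitz
constants and retention coefficient at least $1/2$, they
proved~\cite{AN2} that the minimax regret is
$\Theta(\sqrt T\min\{T,\tau\}^{3/2})$, whatever the policy memory $H$.
Their hard instances have affine costs. This leaves open how much can
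be gained for curved costs, such as a squared deviation from a target
stock, and whether regret remains independent of $H$. Logarithmic
regret bounds usually grow linearly with both the number of parameters
and the feedback delay, which suggests a factor $H\tau$. We show that
the correct factor is $H+\tau$, until decay makes further memory
irrelevant.

The first result is a lower bound (Theorem~\ref{thm:block}). Let $L$
bound the cost slopes, let $\mu_x,\mu_u$ be the curvatures in state and
action, and put
\[
\mu=\mu_x+\mu_u/\tau^2,
\qquad
\kappa=\mu^2\tau T/L^2.
\]
If $\kappa\le1$, curvature does not change the order of the regret.
If $\kappa\ge1$, every causal feasible controller has worst-case
expected regret at least a constant times
\begin{equation}
\label{eq:intro-rate}
\frac{L^2}{\mu}\bigl(\tau+\min\{H,\tau\lambda\}\bigr)\lambda,
\qquad \lambda=1+\log\kappa.
\end{equation}
The instances have binary arrivals and quadratic costs.

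The second result is a controller that attains \eqref{eq:intro-rate}
(Theorem~\ref{thm:upper}). In particular, the class with
$\lfloor\tau\rfloor$ free parameters is as easy to compete with as the
class with one, up to a universal constant. The reason is that
persistent errors are coarse. If the controller has waited $D$ rounds
and still holds less than the comparator, then knowing the comparator
at age resolution $D$ would have prevented the shortage. That
description has only about $H/D$ parameters. We run one learner for
each dyadic $D$ and charge each round to a single learner. This
leaves a logarithmic loss from the sum over resolutions, which we
remove by a code for monotone sequences (Lemma~\ref{lem:priors}).

For example, take costs $(x-z_t)^2$ with adversarial targets
$z_t\in[-\tau,2\tau]$ and $T\ge4\tau$. The guarantee of~\cite{AN2} is
$O(\tau^{5/2}\sqrt T)$. The minimax regret is
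$\Theta(\tau^3\log(T/\tau))$ for every $H\le\tau$, and
$\Theta(\tau^3\log^2(T/\tau))$ for $H=\infty$
(Corollary~\ref{cor:tracking}).

All results use the assumptions of Section~\ref{sec:model}. The
horizon and model constants are known, the retention coefficient is
at least $1/2$, and capacity never binds. The action slope bound is at
most the state slope bound, and each curvature is at most the
corresponding slope bound divided by $2\tau$. The optimal controller
may need exponential time. Corollary~\ref{cor:efficient} gives a
tractable one within a factor $O(\log\tau)$.

\subsection{Related work}

The closest work is that of Asgari and Neely. The model and policy
class come from~\cite{AN1}. From~\cite{AN2} we take cumulative policy
coordinates, the pair of holding and reward phases in the lower bound,
and the controller for convex costs, which we apply to very old
arrivals. The new ingredients are time-shift brackets, the rule for
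charging rounds to resolutions, the weighted code-length bound, and a
lower bound that tests several age ranges under curved costs.

Polylogarithmic regret in the horizon is known for linear control with
unconstrained inputs. Agarwal, Hazan, and Singh~\cite{AHS} treat
stochastic noise, Foster and Simchowitz~\cite{FS} treat known quadratic
costs, and Simchowitz~\cite{Sim} allows adversarial disturbances and
strongly convex costs. Xu~\cite{Xu} obtains $O(\log N)$ regret against
$N$ policies under strong convexity, with an extension to priors and
with constants that depend on the cost of recovering from a switch.
Pineci and Xu~\cite{PX} obtain polylogarithmic regret for strongly
convex losses in online inventory optimization. Our contribution is
the sharp joint dependence on memory, retention, curvature, and horizon
under the storage constraint. Theorem~\ref{thm:seasonal} shows that
this dependence cannot follow from an argument that uses only the
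dimension of the benchmark and the stability of the system.

The base learners are standard. One is the Prod
update~\cite{CMS}, applied to excess losses as in~\cite{GSV}, and the
other is the online Newton step~\cite{HAK}. Running several copies to
absorb delay follows Weinberger and Ordentlich~\cite{WO} and Joulani,
Gy\"orgy, and Szepesv\'ari~\cite{JGS}. Summing code lengths over scales
separately for each comparator is the idea of generic
chaining~\cite{Tal}. Gaillard and Gerchinovitz~\cite{GG} use chaining
in online regression. Their scales measure errors in value, whereas
ours measure shifts in time. Describing a multiset by counts in a
binary tree is a known compression method~\cite{Ste}. Finally, a
comparator driven by steps of order $1/n$ underlies the classical lower
bounds for quadratic losses~\cite{TW,ABRT}.

\section{Model and feedback}
\label{sec:model}

Logarithms are natural unless a base is shown. Constants hidden by
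$O$, $\Omega$, and $\Theta$ in our results are universal.

Let $\alpha$ be the retention coefficient and $\tau=(1-\alpha)^{-1}$.
The stock $x_t$, withdrawal $u_t$, and arrival $w_t\in[0,1]$ obey
\[
x_1=0,\qquad x_{t+1}=\alpha x_t-u_t+w_t,\qquad 0\le u_t\le\alpha x_t,
\qquad t=1,\ldots,T.
\]
We put $w_t=0$ for $t\le0$. Feasible pairs belong to
$\mathcal D_\alpha=\{(x,u):0\le x\le\tau,\ 0\le u\le\alpha x\}$.
The controller selects $u_t$, then learns $w_t$ and the convex cost
$c_t$, and pays $c_t(x_t,u_t)$.

A cost $c_t$ is \emph{admissible} if a query at any
$(x,u)\in\mathcal D_\alpha$ returns $(\zeta^x,\zeta^u)$ with
$|\zeta^x|\le L_x$, $|\zeta^u|\le L_u$, and
\begin{equation}
\label{eq:curvature}
c_t(x',u')\ge c_t(x,u)+\zeta^x(x'-x)+\zeta^u(u'-u)
+\frac{\mu_x}2(x'-x)^2+\frac{\mu_u}2(u'-u)^2
\end{equation}
for all $(x',u')\in\mathcal D_\alpha$. Write $L=L_x>0$. We assume
throughout that all these constants are known and that
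\begin{equation}
\label{eq:standing}
\alpha\in[1/2,1),\quad T\ge4,\quad 0\le L_u\le L_x,\quad
0\le\mu_x\le\frac{L_x}{2\tau},\quad 0\le\mu_u\le\frac{L_u}{2\tau}.
\end{equation}
The last two conditions exclude only a constant-factor range, because
bounded slopes and \eqref{eq:curvature} already force
$\mu_x\tau\le2L_x$ and $\mu_u\alpha\tau\le2L_u$. Define
\[
M=\min\{T,\tau\},\qquad
\mu=\mu_x+\frac{\mu_u}{\tau^2},\qquad
\kappa=\frac{\mu^2\tau T}{L^2}.
\]
Since $\tau\ge2$, we have
\begin{equation}
\label{eq:basic}
\mu\tau\le\tfrac58L,\qquad T\ge2\tau\kappa.
\end{equation}
When $\kappa\ge1$, set $\lambda=1+\log\kappa$. In that case $M=\tau$
and $1\le\lambda\le\kappa$.

For $H\in\{1,2,\ldots\}\cup\{\infty\}$, the SDAC class $\CH$ consists
of the sequences $0=y_0\le y_1\le y_2\le\cdots\le1$ with $y_i=y_H$ for
$i>H$. Such a policy starts empty and plays
\[
u_t(y)=\sum_{i\ge1}\alpha^i(y_i-y_{i-1})w_{t-i}.
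\]
Let $x_t(y)$ be its state, $J_T(y)$ its total cost, and
$J_T^{\mathrm{on}}$ the total cost of the controller. For a class
$\mathcal C$ of feasible policies, put
\[
\Reg_T(\mathcal C)=J_T^{\mathrm{on}}-\inf_{y\in\mathcal C}J_T(y),
\qquad
\RT(\mathcal C)=\inf_{\mathcal A}\sup_{(w_t,c_t)}
\E_{\mathcal A}[\Reg_T(\mathcal C)].
\]
Here $\mathcal A$ ranges over causal feasible controllers, possibly
randomized, and the admissible sequences are fixed before play.

We use one earlier result as a black box.

\begin{theorem}[{Asgari and Neely~\cite[Theorem 5.1]{AN2}, with memory $T-1$}]
\label{thm:AN}
For convex costs whose state and action slopes are at most $L$, there
is a deterministic causal feasible controller with
$\Reg_T(\CI)\le\sqrt3\,L\sqrt T\,M^{3/2}$ on every realized sequence.
It uses $O(T)$ arithmetic operations and one subgradient query per
round.
\end{theorem}

\section{Cumulative withdrawals and time-shift brackets}
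\label{sec:brackets}

Define
\[
r_t=\sum_{i\ge1}\alpha^{i-1}w_{t-i},\qquad
B_0=0,\qquad B_t=\alpha B_{t-1}+u_t.
\]
By induction $x_t=r_t-B_{t-1}$, so feasibility is equivalent to
\begin{equation}
\label{eq:feasible}
\alpha B_{t-1}\le B_t\le\alpha r_t.
\end{equation}
For a policy $y$, the quantity corresponding to $B_t$ is
\[
A_t(y)=\sum_{i\ge1}\alpha^iy_iw_{t-i}.
\]
It satisfies \eqref{eq:feasible}. Both $B_t$ and $A_t(y)$ lie in
$[0,\tau]$.

Let $(\zeta_t^x,\zeta_t^u)$ be the answer to a query of $c_t$ at the
actual pair $(x_t,u_t)$, and set
\[
g_t=\zeta_t^u-\zeta_{t+1}^x-\alpha\zeta_{t+1}^u\quad(t<T),
\qquad G=3L.
\]
Then $|g_t|\le G$, and $g_t$ is known at the end of round $t+1$.

\begin{lemma}[Quadratic surrogate]
\label{lem:surrogate}
For $y\in\CI$ and $E_t=B_t-A_t(y)$,
\[
J_T^{\mathrm{on}}-J_T(y)\le
\sum_{t<T}\Bigl(g_tE_t-\frac\mu2E_t^2\Bigr)+L\tau.
\]
\end{lemma}

\begin{proof}
We have $x_t-x_t(y)=-E_{t-1}$, $u_t-u_t(y)=E_t-\alpha E_{t-1}$, and
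$E_0=0$. Hence
\begin{equation}
\label{eq:linear-identity}
\sum_{t=1}^T\bigl[\zeta_t^x(x_t-x_t(y))+\zeta_t^u(u_t-u_t(y))\bigr]
=\sum_{t<T}g_tE_t+\zeta_T^uE_T,
\end{equation}
where $|\zeta_T^uE_T|\le L\tau$. The triangle inequality in $\ell_2$
gives $\sum_{t<T}(E_t-\alpha E_{t-1})^2\ge\tau^{-2}\sum_{t<T}E_t^2$.
Now sum \eqref{eq:curvature} over the rounds.
\end{proof}

\subsection{Effective memory}

From here through Section~\ref{sec:upper}, assume $\kappa\ge1$ and put
\[
h=\min\{H,\lceil\tau\lambda\rceil\},\qquad
\varepsilon=\kappa^{-1/2}.
\]
Vectors $v\in[0,1]^h$ are extended by $v_i=v_h$ for $i>h$.

If $h<H$, then $\alpha^h\le e^{-\lambda}\le\varepsilon$. In this case
we simulate the controller of Theorem~\ref{thm:AN} on a second store,
with arrivals $w_{t-h}$ and linear costs $\zeta_t^xx+\zeta_t^uu$.
Primes denote quantities in this store. Set $\Gamma_t=\alpha^hB_t'$.
If $h=H$, set $\Gamma_t=0$. In both cases $\Gamma_t$ is available at
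the start of round $t$, and \eqref{eq:feasible} gives
\begin{equation}
\label{eq:tail}
0\le\alpha\Gamma_{t-1}\le\Gamma_t\le\sum_{i>h}\alpha^iw_{t-i}.
\end{equation}
For $v\in[0,1]^h$, define
\[
F_t(v)=\sum_{i\ge1}\alpha^iv_iw_{t-i}+(1-v_h)\Gamma_t.
\]
By \eqref{eq:tail}, this affine function has nonnegative coefficients
and constant term. Its value at the all-one vector is $\alpha r_t$.
Therefore
\begin{equation}
\label{eq:F}
0\le F_t(v)\le\alpha r_t\le\tau,\qquad \|\nabla F_t\|_1\le\tau.
\end{equation}
The controller will bound
\[
Q(z)=\sum_{t<T}\Bigl(g_te_t(z)-\frac\mu4e_t(z)^2\Bigr),
\qquad e_t(z)=B_t-F_t(z).
\]

\begin{lemma}[Truncation and rounding]
\label{lem:rounding}
Fix a realized run, $y\in\CH$, and $z=(y_1,\ldots,y_h)$. Let
$\bar z\in\Ch$ be random, with $\E\bar z=z$ and
$\|\bar z-z\|_\infty\le\varepsilon$. Then
\[
J_T^{\mathrm{on}}-J_T(y)\le\E Q(\bar z)+6L^2\tau/\mu.
\]
\end{lemma}

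\begin{proof}
We first show that
\begin{equation}
\label{eq:tail-error}
|F_t(z)-A_t(y)|\le\varepsilon\tau,\qquad
\sum_{t<T}g_t\bigl(F_t(z)-A_t(y)\bigr)
\le3\varepsilon L\tau^{3/2}\sqrt T=\frac{3L^2\tau}\mu.
\end{equation}
If $h=H$, then $F_t(z)=A_t(y)$. Otherwise define $y'\in\CI$ by
$y'_j=(y_{h+j}-y_h)/(1-y_h)$, with $y'=0$ if $y_h=1$. Then
\[
F_t(z)-A_t(y)=(1-y_h)\alpha^h\bigl(B_t'-A_t'(y')\bigr).
\]
The simulated costs are linear, so the regret in the second store
equals the left side of \eqref{eq:linear-identity} for that store.
Theorem~\ref{thm:AN} thus gives
\[
\sum_{t<T}g_t\bigl(B_t'-A_t'(y')\bigr)
\le\sqrt3L\tau^{3/2}\sqrt T+L\tau\le3L\tau^{3/2}\sqrt T.
\]
This proves \eqref{eq:tail-error}.

Write $E_t=e_t(\bar z)+\Delta_t$, where
$\Delta_t=F_t(\bar z)-A_t(y)$. By \eqref{eq:F} and
\eqref{eq:tail-error}, $|\Delta_t|\le2\varepsilon\tau$. Since
$E_t^2\ge\frac12e_t(\bar z)^2-\Delta_t^2$,
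Lemma~\ref{lem:surrogate} yields
\[
J_T^{\mathrm{on}}-J_T(y)\le
Q(\bar z)+\sum_{t<T}g_t\Delta_t+2\mu T\varepsilon^2\tau^2+L\tau.
\]
Take expectations and use $\E\Delta_t=F_t(z)-A_t(y)$,
$\mu T\varepsilon^2\tau^2=L^2\tau/\mu$, and $\mu\le L$.
\end{proof}

\subsection{Brackets}

For $z\in\Ch$ and an integer $k\ge0$, call $v\in[0,1]^h$ a
\emph{$k$-bracket} of $z$ if
\[
z_i\le v_i\le z_{i+2^k-1},\qquad 1\le i\le h.
\]
Thus $v$ runs ahead of $z$ by fewer than $2^k$ rounds.

\begin{lemma}[Bracket inequalities]
\label{lem:bracket}
If $v$ is a $k$-bracket of $z$, then $F_t(z)\le F_t(v)$ for all $t$,
and
\[
\alpha^{t-s}F_s(v)\le F_t(z)\qquad\text{whenever }t-s\ge2^k-1.
\]
\end{lemma}

\begin{proof}
The definition forces $v_h=z_h$. So the defining inequalities hold at
all ages, and $\Gamma$ has the same coefficient for $v$ and $z$.
The first claim follows. For the second, put $n=t-s$. Then
\[
\alpha^n\sum_{i\ge1}\alpha^iv_iw_{s-i}
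\le\sum_{i\ge1}\alpha^{i+n}z_{i+n}w_{t-(i+n)}
\le\sum_{i\ge1}\alpha^iz_iw_{t-i},
\]
and $\alpha^n\Gamma_s\le\Gamma_t$ by \eqref{eq:tail}.
\end{proof}

\section{Multiscale bracket control}
\label{sec:algorithm}

Let $K=\lceil\log_2\tau\rceil$, so that $\tau\le2^K\le2\tau\le T$.
For $0\le k\le K$, set
\[
\eta_k=\frac{\mu}{12\cdot2^kG^2},\qquad
\gamma=\frac{\mu\tau}{4G}\le\frac1{12}.
\]

\subsection{Base learners}

A base learner repeatedly chooses $p_j\in[0,1]^h$ and then receives
$a_j\in\R^h$ with $\|a_j\|_1\le\gamma$. Its \emph{quadratic regret}
against $v$ is
\[
\sum_j\bigl(\langle a_j,p_j-v\rangle-\langle a_j,p_j-v\rangle^2\bigr).
\]
The next two bounds are standard~\cite{CMS,GSV,HAK}. We include the
short proofs in our normalization.

\begin{lemma}[Two base learners]
\label{lem:base}
\begin{enumerate}
\item[(a)] Let $\pi$ be a nonzero, finitely supported measure on
$[0,1]^h$ of mass at most one. Some learner has quadratic regret at
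most $\log(1/\pi(v))$ against each $v$ in the support.
\item[(b)] On the cube $[0,1]^n$, over at most $N$ plays, some learner
has quadratic regret at most $\frac n2+\frac n4\log(1+2N\gamma^2/n)$
against every point. Each update solves one convex quadratic program
on the cube.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Give $v$ the weight
$\pi(v)\prod_{i<j}(1+\langle a_i,p_i-v\rangle)$ and let $p_j$ be the
weighted mean. An update preserves the total weight, so no weight
exceeds one. Take logarithms and use $\log(1+q)\ge q-q^2$ for
$|q|\le1/2$.

(b) Put $\Lambda_j=I+2\sum_{i\le j}a_ia_i^\top$. Let $p_{j+1}$ be the
projection of $p_j-\Lambda_j^{-1}a_j$ onto the cube in the norm
$\|q\|_{\Lambda_j}^2=q^\top\Lambda_jq$. Then
\[
\langle a_j,p_j-v\rangle\le
\tfrac12\|p_j-v\|_{\Lambda_j}^2-\tfrac12\|p_{j+1}-v\|_{\Lambda_j}^2
+\tfrac12a_j^\top\Lambda_j^{-1}a_j.
\]
After summation, the quadratic regret is at most
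$\frac12\|p_1-v\|_2^2+\frac12\sum_ja_j^\top\Lambda_j^{-1}a_j$.
To finish, use
$2a_j^\top\Lambda_j^{-1}a_j\le\log(\det\Lambda_j/\det\Lambda_{j-1})$
and $\det\Lambda_j\le(\operatorname{tr}\Lambda_j/n)^n$.
\end{proof}

\subsection{Controller}
\label{sec:controller}

At each scale $k=0,\ldots,K$, split time into consecutive
\emph{epochs} of $2^k$ rounds; the last may be shorter. When an epoch
$I$ begins, a base learner for that scale supplies a vector $p_I$.
Write $p_t^k=p_I$ for $t\in I$. In round $t$, the controller sets
\begin{equation}
\label{eq:controller}
P_t=\min_{0\le k\le K}F_t(p_t^k),\qquad
B_t=\max\{\alpha B_{t-1},P_t\},\qquad
u_t=B_t-\alpha B_{t-1}.
\end{equation}
This is feasible by induction, because $P_t\le\alpha r_t$ and
$B_{t-1}\le\alpha r_{t-1}\le r_t$. Let $s(t)$ be the last round
$s\le t$ with $B_s=P_s$. It exists because $B_1=P_1$, and
\begin{equation}
\label{eq:waiting}
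B_t=\alpha^{t-s(t)}P_{s(t)}.
\end{equation}

Once $g_t$ is known, round $t<T$ is assigned a scale $k_t$ and a source
round $\sigma_t$:
\begin{itemize}
\item If $g_t\le0$, then $\sigma_t=t$ and $k_t$ is the least index
attaining the minimum in \eqref{eq:controller}.
\item If $g_t>0$, then $\sigma_t=s(t)$ and
$k_t=\min\{K,\lfloor\log_2(t-s(t)+1)\rfloor\}$.
\end{itemize}
In the first case a larger $B_t$ was desirable, and we charge the
learner that gave the lowest proposal. In the second case a smaller
$B_t$ was desirable, and we charge the learner whose resolution matches
the time spent waiting. Write $t\to I$ if $I$ is the scale-$k_t$ epoch
containing $\sigma_t$. The feedback for a scale-$k$ epoch is
\begin{equation}
\label{eq:feedback}
a_I=\eta_k\sum_{t\to I}g_t\alpha^{t-\sigma_t}\nabla F_{\sigma_t}.
\end{equation}
Lemma~\ref{lem:epoch} below shows that $\|a_I\|_1\le\gamma$.

This feedback arrives late, so each scale keeps three copies of its
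base learner. Suppose that an epoch begins in round $t_0>1$. All rounds
up to $t_0-2$ have been charged. For $t\ge t_0-1$, the source
$\sigma_t$ is $t_0-1$, or $s(t_0-1)$, or at least $t_0$. Hence every
earlier epoch that contains neither $t_0-1$ nor $s(t_0-1)$ has its
final feedback. We deliver that feedback to the copy that served the
epoch, if this has not yet been done. At most two copies are then
still waiting, and a free copy serves the new epoch. Each copy
therefore alternates between one play and one feedback vector, and
the controller is causal. For the analysis, any remaining feedback is
delivered after round $T$.

\subsection{Priors on brackets}

A unit of quadratic regret at scale $k$ will cost order $2^kL^2/\mu$.
Describing a policy at every $2^k$th age takes about $h/2^k$ numbers,
so direct descriptions cost equally much at all scales up to $h$.
The following priors make the whole sum as cheap as one scale.

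For an integer $d\ge1$, let $\mathcal G_d$ be the set of $z\in\Ch$
with all coordinates in the grid $\{j/(2^d-1):0\le j<2^d\}$.

\begin{lemma}[Weighted code length]
\label{lem:priors}
There are finitely supported measures $\pi_0,\ldots,\pi_K$ on
$[0,1]^h$, each of mass at most one, such that every
$z\in\mathcal G_d$ has $k$-brackets $v^k$, $0\le k\le K$, with
\[
\sum_{k=0}^K2^k\log\frac1{\pi_k(v^k)}\le11\,d\,(h+2^K).
\]
\end{lemma}

\begin{proof}
Put $\bar h=h+2^K$. For $k=0$, take $v^0=z$ and let $\pi_0$ be uniform
on $\mathcal G_d$. This term is at most $dh$.

For $k\ge1$, let $D=2^{k-1}$ and call $z_{jD}$,
$1\le j\le\lfloor\bar h/D\rfloor$, the $j$th \emph{sample}. Repeatedly
halving the grid gives a binary tree of depth $d$ whose nodes are
intervals of grid values. Starting at the root, split a node $V$ if it
contains at least two grid values and holds $n_V\ge2$ samples. At each
split, record how many samples lie in the lower half. Call the nodes
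at which this process stops \emph{leaves}.

Give the record the weight $\prod_{V\text{ split}}(n_V+1)^{-1}$.
This is its probability when every recorded count is drawn uniformly
from $\{0,\ldots,n_V\}$. So the weights of all records sum to at most
one.

Because the samples are sorted, the record determines which leaf holds
each sample. For $i\le h$ and $j=\lceil i/D\rceil$, let $v_i^k$ be the
largest grid value in the leaf that holds sample $j$. Thus $v^k$ is a
function of the record. Let $\pi_k$ be the image of the weights under
this function.

We check that $v^k$ is a $k$-bracket. Sample $j+1$ exists, since
$(j+1)D\le i+2^k-1\le\bar h$. If sample $j$ is alone in its leaf, then
sample $j+1$ lies above that leaf. Otherwise the leaf is a single grid
value. In either case,
\[
z_i\le z_{jD}\le v_i^k\le z_{(j+1)D}\le z_{i+2^k-1}.
\]

It remains to sum the code lengths, which we do node by node. Let
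$m_V$ be the number of ages $1\le i\le\bar h$ with $z_i\in V$. These
ages are consecutive, and $m_V$ does not depend on $k$. If $V$ is split
at spacing $D$, then $(n_V-1)D<m_V$. Consequently $D<m_V$ and
$n_V+1\le3(n_V-1)\le3m_V/D$. If $V$ is split at some scale, let $D_V$
be the largest power of two below $m_V$, so that $m_V\le2D_V$. The
contribution of $V$ over all scales is at most
\[
\sum_{j\ge0}2\cdot2^{-j}D_V\log(6\cdot2^j)
=4D_V\log12\le10\,m_V.
\]
At each depth $0,\ldots,d-1$ the numbers $m_V$ sum to $\bar h$.
The scales $k\ge1$ therefore contribute at most $10d\bar h$.
\end{proof}

\section{Regret guarantees}
\label{sec:upper}

\begin{theorem}[Additive regret bound]
\label{thm:upper}
Assume \eqref{eq:standing} and $\kappa\ge1$. Run the controller of
Section~\ref{sec:controller} with the learners of
Lemma~\ref{lem:base}(a), the priors of Lemma~\ref{lem:priors}, and
$d=\lceil\log_2(1+\sqrt\kappa)\rceil$. This controller is
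deterministic, causal, and feasible, and it makes one cost query per
round. On every admissible realized sequence,
\[
\Reg_T(\CH)\le2^{14}\,\frac{L^2}\mu\,(\tau+h)\,\lambda,
\qquad h=\min\{H,\lceil\tau\lambda\rceil\}.
\]
\end{theorem}

The proof first limits how much can be charged to one epoch. It then
uses the bracket inequalities to bound the surrogate regret of each
round by that of the learner charged for it.

\begin{lemma}[Charges to one epoch]
\label{lem:epoch}
Let $I$ be a scale-$k$ epoch and $v\in[0,1]^h$. For $t\to I$, put
\begin{equation}
\label{eq:phi}
\phi_t=\alpha^{t-\sigma_t}
\bigl(F_{\sigma_t}(p_I)-F_{\sigma_t}(v)\bigr).
\end{equation}
Then $\|a_I\|_1\le\gamma$ and
\begin{equation}
\label{eq:epoch}
\Bigl(\sum_{t\to I}g_t\phi_t\Bigr)^2
\le3\cdot2^kG\sum_{t\to I}|g_t|\phi_t^2.
\end{equation}
\end{lemma}

\begin{proof}
If $k<K$, every $t\to I$ satisfies $0\le t-\sigma_t<2^{k+1}$.
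So at most $3\cdot2^k$ rounds are charged to $I$, and
\eqref{eq:epoch} follows from Cauchy--Schwarz.

Let $k=K$. The charged rounds inside $I$ satisfy \eqref{eq:epoch} with
the factor $2^KG$. Every charged round after $I$ has $g_t>0$ and the
same source $s=s(\max I)$. For these rounds, $\phi_t$ is a common
multiple of $\alpha^{t-s}$, and
\[
\Bigl(\sum_tg_t\alpha^{t-s}\Bigr)^2
\le2\sum_tg_t\alpha^{t-s}\sum_{t'\ge t}G\alpha^{t'-s}
\le2\tau G\sum_tg_t\alpha^{2(t-s)}.
\]
They therefore satisfy \eqref{eq:epoch} with the factor $2\tau G$.
Combining the two groups by Cauchy--Schwarz gives the factor
$(2^K+2\tau)G\le3\cdot2^KG$.

The same counting shows that
$\sum_{t\to I}\alpha^{t-\sigma_t}\le3\cdot2^k$ at every scale.
By \eqref{eq:F} and \eqref{eq:feedback},
$\|a_I\|_1\le3\cdot2^k\eta_kG\tau=\gamma$.
\end{proof}

\begin{lemma}[Decomposition over scales]
\label{lem:decomposition}
Let $z\in\Ch$, and let $v^k$ be a $k$-bracket of $z$ for each
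$0\le k\le K$. If every copy at scale $k$ has quadratic regret at most
$R_k$ against $v^k$, then
\[
Q(z)\le324\,\frac{L^2}\mu\sum_{k=0}^K2^kR_k.
\]
\end{lemma}

\begin{proof}
Fix $t\to I$ and write $k=k_t$ and $e_t=e_t(z)$. Define $\phi_t$ by
\eqref{eq:phi} with $v=v^k$. If $g_t\le0$, then
$B_t\ge P_t=F_t(p_I)$, and Lemma~\ref{lem:bracket} gives
\[
e_t\ge F_t(p_I)-F_t(v^k)=\phi_t.
\]
If $g_t>0$, then $s=s(t)$ satisfies $t-s\ge2^k-1$ and
$P_s\le F_s(p_I)$. By \eqref{eq:waiting} and Lemma~\ref{lem:bracket},
\[
e_t\le\alpha^{t-s}F_s(p_I)-\alpha^{t-s}F_s(v^k)=\phi_t.
\]
In both cases
$\operatorname{sgn}(g_t)e_t\le\operatorname{sgn}(g_t)\phi_t\le\tau$.
The function $q\mapsto q-\mu q^2/(4G)$ is increasing for
$q\le2G/\mu$, and $\tau\le2G/\mu$. Hence
\[
g_te_t-\frac\mu4e_t^2
\le g_te_t-\frac{\mu|g_t|}{4G}e_t^2
\le g_t\phi_t-\frac{\mu|g_t|}{4G}\phi_t^2.
\]
Note that $\eta_k\sum_{t\to I}g_t\phi_t=\langle a_I,p_I-v^k\rangle$.
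Summing over $t\to I$ and applying \eqref{eq:epoch}, we obtain
\[
\sum_{t\to I}\Bigl(g_te_t-\frac\mu4e_t^2\Bigr)
\le\frac1{\eta_k}
\Bigl(\langle a_I,p_I-v^k\rangle-\langle a_I,p_I-v^k\rangle^2\Bigr).
\]
Each round $t<T$ is charged to exactly one epoch, and each epoch is
served by one of three copies. Thus $Q(z)\le\sum_k3R_k/\eta_k$.
Finally, $3/\eta_k=324\cdot2^kL^2/\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Section~\ref{sec:controller} showed causality and feasibility.
Fix $y\in\CH$ and let $z=(y_1,\ldots,y_h)$. Put
$q=2^d-1\ge\sqrt\kappa$, draw one uniform $U\in[0,1)$, and set
$\bar z_i=\lfloor qz_i+U\rfloor/q$. Then $\bar z\in\mathcal G_d$,
$\E\bar z=z$, and $\|\bar z-z\|_\infty\le\varepsilon$. This randomness
appears only in the analysis.

We have $d\le2\lambda$ and $2^K\le2\tau$. For every value of $\bar z$,
Lemmas~\ref{lem:base}(a), \ref{lem:priors}, and
\ref{lem:decomposition} give
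\[
Q(\bar z)\le324\cdot22\,\frac{L^2}\mu\,(h+2\tau)\lambda.
\]
Lemma~\ref{lem:rounding} completes the proof, since
$2\cdot324\cdot22+6\le2^{14}$.
\end{proof}

\subsection{A tractable controller}

The priors above can have exponentially many atoms. Newton steps avoid
them at a logarithmic price.

\begin{corollary}[Implementation by quadratic programs]
\label{cor:efficient}
Assume \eqref{eq:standing} and $\kappa\ge1$. A deterministic causal
feasible controller achieves
\[
\Reg_T(\CH)=O\!\left(\frac{L^2}\mu(\tau+h)\lambda\log\tau\right)
\]
on every admissible realized sequence. Per round it makes one cost
query, solves $O(\log\tau)$ box-constrained convex quadratic programs
in at most $h$ variables, and performs a number of further arithmetic
operations polynomial in $T$.
\end{corollary}

\begin{proof}
At scale $k$, restrict attention to the step vectors
$v_i=\theta_{\lceil i/2^k\rceil}$, where $\theta\in[0,1]^{n_k}$ and
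$n_k=\lceil h/2^k\rceil$. For any $z\in\Ch$, the choice
$\theta_j=z_{j2^k}$ is a $k$-bracket. Passing to the coordinates
$\theta$ does not increase the $\ell_1$ norm of the feedback.

Use Lemma~\ref{lem:base}(b) with $N=\lceil T/2^k\rceil\le2T/2^k$.
Then $2N\gamma^2\le\kappa\tau/2^k$. With $m=2^kn_k\le h+2\tau$, this
gives
\[
2^kR_k\le\frac m2+\frac m4\log\Bigl(1+\frac{\kappa\tau}m\Bigr)
\le(h+2\tau)\lambda,
\]
because the middle expression increases with $m$ and
$\log(1+\kappa)\le\lambda$. Apply Lemma~\ref{lem:decomposition}, and
then Lemma~\ref{lem:rounding} with $\bar z=z$. There are
$K+1=O(\log\tau)$ scales, each with at most three updates per round,
and $h\le T$.
\end{proof}

\section{Lower bounds and the minimax rate}
\label{sec:lower}

We now allow any $\kappa\ge0$. Set
\[
b=\min\{\lfloor T/4\rfloor,\lfloor\tau/2\rfloor\},\qquad
S_b=\sum_{i=0}^{b-1}\alpha^i.
\]
From $T\ge4$, $\tau\ge2$, and Bernoulli's inequality,
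\begin{equation}
\label{eq:b}
M/8\le b\le M/2,\qquad \alpha^b\ge\tfrac12,\qquad
S_b\ge b/2,\qquad \alpha^{b+1}S_b\ge b/8.
\end{equation}

A \emph{probe} is an interval of rounds $\rho-b,\ldots,\rho+b-1$
without arrivals. We call $\rho$ its \emph{midpoint}. Given a sign
$\xi\in\{-1,1\}$, its linear cost is
\[
\frac L4\sum_{i=0}^{b-1}
\bigl(\alpha^bx_{\rho-b+i}-(1-\xi)x_{\rho+i}\bigr).
\]
These are the holding and reward phases of~\cite[Theorem 6.2]{AN2}.
During a probe $x_{t+1}\le\alpha x_t$, so
$\alpha^bx_{\rho-b+i}\ge\alpha^ix_\rho\ge x_{\rho+i}$.
Thus every feasible trajectory satisfies
\begin{equation}
\label{eq:probe}
\text{linear cost of the probe}\ \ge\ \frac L4S_b\,\xi\,x_\rho,
\end{equation}
with equality if it withdraws nothing during the probe.

Curvature must be present in every round, and the comparator has to
pay for it. The next lemma keeps this payment small by centering the
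quadratic terms at the conditional mean of a random comparator.

\begin{lemma}[Probes with quadratic costs]
\label{lem:probes}
Fix an arrival sequence. Suppose that an initial segment of the rounds
is divided into $N$ blocks, each containing $m$ disjoint probes labeled
$0,\ldots,m-1$. Let $\mathcal C$ contain policies indexed by
$X\in[-1,1]^m$ that ignore costs, never withdraw during a probe, and
have trajectories $(x_t(X),u_t(X))$ affine in $X$. Write
$\partial_j=\partial/\partial X_j$. Suppose that
$\nu,\beta_0,\ldots,\beta_{m-1}>0$ satisfy, for every block and
every $j$,
\begin{align}
\label{eq:signal}
\partial_jx_\rho&\le-\beta_j/16
\quad\text{at the midpoint $\rho$ of probe $j$},\\
\label{eq:energy}
\sum_{t\in\text{block}}
\bigl(\mu_x(\partial_jx_t)^2+\mu_u(\partial_ju_t)^2\bigr)
&\le32\,\nu b\beta_j^2.
\end{align}
Then, with $q_j=(L/(8\nu\beta_j))^2$,
\[
\RT(\mathcal C)\ge\frac{L^2b}{2^{22}\nu}
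\sum_{j=0}^{m-1}\log\Bigl(1+\frac N{1+q_j}\Bigr).
\]
\end{lemma}

\begin{proof}
Fix a controller. Give probe $j$ of block $n$ a uniform sign
$\xi_{n,j}$. The signs are independent of each other and of the
controller's randomness. Define
\[
\delta_{n,j}=\frac{2^{-10}\sqrt{q_j}}{n+q_j},\qquad
X_j^{(0)}=0,\qquad
X_j^{(n)}=X_j^{(n-1)}
+\delta_{n,j}\xi_{n,j}\mathbf1\{|X_j^{(n-1)}|<1/2\}.
\]
These are independent martingales for different $j$. Since
$\sum_n\delta_{n,j}^2\le2^{-20}$, they stay in $[-1,1]$. By Chebyshev's
inequality, each is frozen by time $N$ with probability at most $1/2$.
Orthogonality of martingale increments gives
\begin{equation}
\label{eq:martingale}
\E[\xi_{n,j}X_j^{(N)}]\ge\frac{\delta_{n,j}}2,\qquad
\E\bigl(X_j^{(N)}-X_j^{(n-1)}\bigr)^2\le\sum_{i=n}^N\delta_{i,j}^2.
\end{equation}

For a round $t$ in block $n$, let $c_t(x,u)$ be the linear probe term
of that round, if any, plus
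\[
\frac{\mu_x}2\bigl(x-x_t(X^{(n-1)})\bigr)^2
+\frac{\mu_u}2\bigl(u-u_t(X^{(n-1)})\bigr)^2.
\]
After block $N$, use only the quadratic terms, centered at the
trajectory of $X^{(N)}$. On $\mathcal D_\alpha$, the state slope is at
most $L/2+\mu_x\tau\le L$ in absolute value and the action slope is at
most $\mu_u\tau\le L_u$. So these costs are admissible.

No cost before the midpoint of a probe depends on the sign of that
probe. The online state at the midpoint is therefore independent of
the sign. By \eqref{eq:probe} and the nonnegativity of the quadratic
terms, $\E J_T^{\mathrm{on}}\ge0$.

Compare with the policy $X^{(N)}$, which attains equality in
\eqref{eq:probe}. Its coordinates other than $j$ are independent of
$\xi_{n,j}$. By \eqref{eq:signal} and \eqref{eq:martingale}, its
expected linear cost in probe $j$ of block $n$ is at most
\[
-\frac L4S_b\cdot\frac{\beta_j}{16}\cdot\frac{\delta_{n,j}}2
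\le-\frac{Lb}{256}\beta_j\delta_{n,j}.
\]
By independence, \eqref{eq:energy}, and \eqref{eq:martingale}, its
expected quadratic cost in block $n$ is at most
$16\nu b\sum_j\beta_j^2\sum_{i=n}^N\delta_{i,j}^2$. It pays nothing
after block $N$. Summing over blocks,
\[
\E[\Reg_T(\mathcal C)]\ge
b\sum_{j=0}^{m-1}\sum_{n=1}^N\beta_j\delta_{n,j}
\Bigl(\frac L{256}-16\nu n\beta_j\delta_{n,j}\Bigr).
\]
Since $\beta_j\delta_{n,j}=L/(2^{13}\nu(n+q_j))$, the last factor is at
least $L/512$. Also,
$\sum_{n=1}^N(n+q_j)^{-1}\ge\log(1+N/(1+q_j))$. This proves the bound
on average over the signs, and hence for some fixed choice of signs.
\end{proof}

\subsection{A construction with several age windows}

We follow one burst of arrivals as it ages and probe it once in each
of $m$ age windows.

\begin{theorem}[Age-window lower bound]
\label{thm:block}
Assume \eqref{eq:standing}. Let $m\ge1$ be an integer with
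$3b(m-1)<H$ and $4bm\le T$. Let $\nu>0$ satisfy
$\mu_x+\mu_u/M^2\le\nu\le L/M$. Then
\[
\RT(\CH)\ge\frac{L^2bm}{2^{22}\nu}
\log\Bigl(1+2^{-9m}\frac{\nu^2MT}{L^2}\Bigr).
\]
Binary arrivals and costs of degree at most two suffice.
\end{theorem}

\begin{proof}
Use $N=\lfloor T/(3bm+1)\rfloor$ blocks of $3bm+1$ rounds, and number
the rounds of each block from one. Set $w_t=1$ in rounds $1,\ldots,b$
of each block and $w_t=0$ elsewhere. Probe $j$ occupies rounds
$3bj+b+2,\ldots,3bj+3b+1$. For $X\in[-1,1]^m$, define
\[
\theta_j=\frac{2j+1+X_j}{2m},\qquad
y_i=\theta_j\quad(3bj<i\le3b(j+1)),\qquad
y_i=\theta_{m-1}\quad(i>3bm).
\]
Since $\theta_j\in[j/m,(j+1)/m]$, this sequence is nondecreasing. It is
constant from age $3b(m-1)+1\le H$ onward, so $y\in\CH$. Its actions
are
\begin{equation}
\label{eq:window-action}
u_t(y)=\sum_{j=0}^{m-1}\alpha^{3bj+1}(\theta_j-\theta_{j-1})w_{t-3bj-1},
\qquad \theta_{-1}=0.
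\end{equation}
It withdraws only in rounds $3bj+2,\ldots,3bj+b+1$ of a block, none of
which lies in a probe.

Recall that $x_t(y)=r_t-\sum_i\alpha^iy_iw_{t-1-i}$. At the midpoint
$t=3bj+2b+2$ of probe $j$, the arrivals of the current block correspond
to $i=3bj+b+1,\ldots,3bj+2b$, where $y_i=\theta_j$. Older arrivals can
only lower $\partial_jx_t$. By \eqref{eq:b},
\[
\partial_jx_t\le-\frac{\alpha^{3bj+b+1}S_b}{2m}\le-\frac{\beta_j}{16},
\qquad \beta_j:=\frac{b\alpha^{3bj}}m.
\]
This is \eqref{eq:signal}.

In every round,
\[
2m|\partial_jx_t|\le\sum_{i=3bj+1}^T\alpha^iw_{t-1-i}\le\alpha^{3bj}M.
\]
Any $3bm+1$ consecutive rounds contain at most $b$ arrivals. So the
middle expression sums over a block to at most $b\alpha^{3bj}M$, and
its squares sum to at most $b\alpha^{6bj}M^2$. By
\eqref{eq:window-action}, $2m|\partial_ju_t|$ is at most $\alpha^{3bj}$
and is nonzero in at most $2b$ rounds of a block. The left side of
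\eqref{eq:energy} is therefore at most
\[
\frac{b\alpha^{6bj}}{4m^2}(\mu_xM^2+2\mu_u)
\le\frac{\nu b\alpha^{6bj}M^2}{2m^2}\le32\,\nu b\beta_j^2.
\]

Lemma~\ref{lem:probes} now applies. Using $m\le2^{m-1}$ and
\eqref{eq:b},
\[
8\beta_j\ge\frac M{16^{m-1}},\qquad
N\ge\frac T{8bm}\ge\frac T{2^{m+1}M}.
\]
Because $\nu M\le L$, we get $1+q_j\le2\cdot256^{m-1}L^2/(\nu M)^2$.
Hence $N/(1+q_j)\ge2^{-9m}\nu^2MT/L^2$ for each $j$.
\end{proof}

\subsection{Seasonal policies}

The upper bound uses the fact that SDAC parameters are indexed by age.
When parameters are indexed by the calendar, their number multiplies
the retention time. Divide time into \emph{seasons} of $3b+1$ rounds,
labeled cyclically by $0,\ldots,m-1$. Let $\mathcal P_m$ consist of the
policies
\[
u_t=\alpha\theta_jw_{t-1},\qquad
j=\text{the label of round }t-1,\qquad \theta\in[0,1]^m,
\]
with $u_1=0$. They are feasible, since $x_t\ge w_{t-1}$ by induction,
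and their trajectories are affine in $\theta$.

\begin{theorem}[A multiplicative lower bound]
\label{thm:seasonal}
Assume \eqref{eq:standing}. For every integer $1\le m\le\kappa$,
\[
\RT(\mathcal P_m)\ge2^{-25}\,\frac{L^2}\mu\,m\tau
\log\Bigl(1+\frac\kappa{8m}\Bigr).
\]
\end{theorem}

\begin{proof}
Here $M=\tau$. Let a block be $m$ consecutive seasons. Its length is at
most $4bm\le2\tau\kappa\le T$, so there are $N\ge T/(4\tau m)$ complete
blocks. In each season, put unit arrivals in the first $b$ rounds and
a probe in the last $2b$ rounds. No policy in $\mathcal P_m$ withdraws
during a probe.

Set $\theta_j=(1+X_j)/2$, and let $w^{(j)}$ be the arrival sequence
restricted to seasons labeled $j$. Then
\[
\partial_jx_t=-\frac12\sum_{i\ge1}\alpha^iw^{(j)}_{t-1-i},\qquad
\partial_ju_t=\frac\alpha2w^{(j)}_{t-1}.
\]
At the midpoint of probe $j$, the first expression is at most
$-\alpha^{b+1}S_b/2\le-b/16$. Any interval of block length contains at
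most $b$ arrivals of $w^{(j)}$. As in the preceding proof, the squares
of the two expressions thus sum over a block to at most $b\tau^2/4$
and $b/4$. So \eqref{eq:signal} and \eqref{eq:energy} hold with
$\beta_j=b$ and $\nu=\mu$. Finally, $1+q_j\le2L^2/(\mu\tau)^2$, which
gives $N/(1+q_j)\ge\kappa/(8m)$. Apply Lemma~\ref{lem:probes} and
$b\ge\tau/8$.
\end{proof}

\subsection{Matching minimax rate}

\begin{theorem}[Joint dependence on memory, retention, and curvature]
\label{thm:minimax}
Assume \eqref{eq:standing}, and let $\mu=\mu_x+\mu_u/\tau^2$ and
$\kappa=\mu^2\tau T/L^2$. For every $1\le H\le\infty$,
\[
\RT(\CH)=
\begin{cases}
\Theta\bigl(L\sqrt T\min\{T,\tau\}^{3/2}\bigr),&\kappa\le1,\\[4pt]
\Theta\Bigl(\dfrac{L^2}\mu
\bigl(\tau+\min\{H,\tau\lambda\}\bigr)\lambda\Bigr),&\kappa\ge1,
\end{cases}
\]
where $\lambda=1+\log\kappa$ and the constants are universal.
In particular, for $\kappa\ge1$,
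\[
\frac{\RT(\CH)}{\RT(\mathcal C_1)}
=\Theta\bigl(1+\min\{H/\tau,\lambda\}\bigr).
\]
\end{theorem}

\begin{proof}
The upper bounds are Theorems~\ref{thm:AN} and~\ref{thm:upper}.

For $\kappa\le1$, apply Theorem~\ref{thm:block} with $m=1$ and
$\nu=L/\sqrt{MT}\le L/M$. If $M=\tau$, the remaining condition on $\nu$
is exactly $\kappa\le1$. If $M=T$, it follows from
$\mu_x+\mu_u\le L/\tau\le L/T=\nu$. The resulting bound is
$2^{-22}Lb\sqrt{MT}\log(1+2^{-9})=\Omega(L\sqrt T\,M^{3/2})$.

For $\kappa\ge1$, we have $M=\tau$. Take
\[
\nu=\mu,\qquad
m=\left\lceil\frac{\min\{H/\tau,\lambda\}}{16}\right\rceil.
\]
Then $3b(m-1)<H$ because $b\le\tau/2$. Also $m\le\lambda\le\kappa$, so
\eqref{eq:basic} gives $4bm\le T$ and $\nu\le L/M$. Moreover,
\[
bm\ge\frac{\tau+\min\{H,\tau\lambda\}}{136},\qquad
2^{-9m}\kappa\ge2^{-9-9\lambda/16}e^{\lambda-1}
\ge2^{-11}e^{\lambda/2}.
\]
By concavity,
$\log(1+2^{-11}e^{\lambda/2})\ge2^{-11}\log(1+e^{\lambda/2})
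\ge2^{-12}\lambda$. Theorem~\ref{thm:block} gives the claim.
\end{proof}

\begin{corollary}[Squared tracking error]
\label{cor:tracking}
Let $\alpha\in[1/2,1)$ and $T\ge4\tau$. Restrict the costs to
$c_t(x,u)=(x-z_t)^2$ with adversarial targets $z_t\in[-\tau,2\tau]$.
The minimax regret against $\CH$ is
\[
\Theta\!\left(\tau^2
\Bigl(\tau+\min\Bigl\{H,\tau\log\frac T\tau\Bigr\}\Bigr)
\log\frac T\tau\right).
\]
\end{corollary}

\begin{proof}
These costs are admissible with $\mu_x=2$, $L_x=4\tau$, and
$\mu_u=L_u=0$. Then $\kappa=T/(4\tau)\ge1$ and
$\lambda=\Theta(\log(T/\tau))$. With these constants, each cost in
Lemma~\ref{lem:probes} has the form $ax+(x-\hat x)^2$, where
$|a|\le2\tau$ and $\hat x\in[0,\tau]$. Up to an additive constant, this
is a tracking cost with target $\hat x-a/2\in[-\tau,2\tau]$. So both
bounds of Theorem~\ref{thm:minimax} apply.
\end{proof}

\section{Conclusion}

Under the assumptions \eqref{eq:standing}, curvature lowers the order
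of the regret in storage control only once $\mu^2\tau T/L^2$ is large.
From then on, policy memory and retention time enter the minimax rate
as a sum. Memory up to $\tau$ costs a constant factor, additional
memory is paid for linearly, and the rate saturates at $H$ of order
$\tau\lambda$. The sum arises because a long-lasting shortage can be
blamed on a coarse description of an age-indexed policy, and it does
not extend to seasonal policies. We have not settled whether the factor
$\log\tau$ in Corollary~\ref{cor:efficient} can be removed in
polynomial time, or what the sharp rate is when $L_u$ is much larger
than $L_x$.

\end{document}
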